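\documentclass{llncs}

\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\Aug}{\mathrm{Aug}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\IG}{\mathcal{IG}}
\newcommand{\BPoS}{\mathrm{BPoS}}
\newcommand{\Al}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tvec}{\mathbf{t}}
\newcommand{\wvec}{\mathbf{w}}
\newcommand{\avec}{\mathbf{a}}
\newcommand{\svec}{\mathbf{s}}

\begin{document}

\title{A Direct Proof of the Price of Stability Bounds for Bayesian Network Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
We revisit Syrgkanis's theorem that several network design games with private types have a Bayes-Nash equilibrium costing $O(\log n)$ times the expected optimum. Its proof bounds the information gap of each game by importing a strict cost sharing scheme, and for Steiner forest the difficulty lies in that scheme. We give a short proof that imports none. For independent types, the gap is at most $3$ in multicast games, $5$ in undirected network design games and $d+1$ in $d$-hypergraph cover games. The original theorem needs identical distributions in the last two cases, and gives $2(d+1)$ in the last. The factor $5$ comes from a parity argument on a walk around an optimal tree.
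\end{abstract}

\section{Introduction}

When $n$ selfish users build a network and split the cost of each edge evenly, some equilibrium costs at most $H_n=1+\frac12+\dots+\frac1n$ times the optimum \cite{ADKTWR}. Syrgkanis \cite{Syr} showed that in several such games only a further constant factor is lost when each user's connection requirement is private and drawn from a known distribution.

The extra factor is the \emph{information gap}, which measures how well fully cooperative players can do when each sees only her own requirement. The main theorem of \cite{Syr} bounds it by $3$ for multicast games with independent types. For i.i.d.\ types it gives $5$ for undirected network design, $6$ for vertex cover and $2(d+1)$ for $d$-hypergraph cover. These bounds come from a reduction: an $\alpha$-approximation algorithm with $\beta$-strict cost shares yields a gap of at most $\alpha+\beta$, if the types are i.i.d., or if they are independent and the shares are cross-monotone. The reduction is short, but the shares must then be constructed. In particular, the bound $5=2+3$ needs the $3$-strict Steiner forest shares of Fleischer, K\"onemann, Leonardi and Sch\"afer \cite{FKLS}, which are the subject of a separate paper.

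\paragraph{Our Contributions.}
We prove all of these bounds from first principles, for independent types that need not be identically distributed, and with $d+1$ in place of $2(d+1)$ (Theorem~\ref{thm:main}). Multicast and covering games take a paragraph each, and undirected network design takes two lemmas. The general $\alpha+\beta$ bound is not needed, but we recover it in a few lines (Theorem~\ref{thm:shares}).

The main simplification concerns the factor $5$. The analysis in \cite{FKLS} runs a primal-dual algorithm with and without a given pair, and shows that specified edges bought in one execution are also bought in the other. We never compare two executions, and we never ask which edges were bought. We use only that the residual distance between two living terminals shrinks at rate two until they are connected. The remainder of the argument takes place on a line that is fixed by the optimal solution. The shrinking property holds whatever other pairs are present, so non-identical distributions require no additional work. Our network contains an exact optimum and is therefore not computed in polynomial time, unlike that of \cite{FKLS}. Running time plays no role in the theorem.

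\paragraph{Related Work.}
The potential method is due to Anshelevich et al.\ \cite{ADKTWR}, and its Bayesian form is from \cite{Syr}. Alon et al.\ \cite{AEFT} studied the information gap under the name Bayesian ignorance. Solving a random sample and then augmenting is the method of \cite{GKPR,GPRS}, and the exchange of a sampled type with a real one is used in \cite{GGLS,Syr}. Our multicast argument is a standard one in this line of work. Our covering argument combines the algorithm of Bar-Yehuda and Even \cite{BE} with partial payments on nodes, as used for stochastic vertex cover in \cite{GPRS}.

Strict shares for Steiner forest were developed in \cite{GKPR,BKLP,FKLS}. Gupta and Kumar \cite{GK} gave a simpler greedy construction with larger constants, which therefore does not yield the bound $5$. They also obtained cross-monotone strict shares, so some constant bound for non-identical distributions already follows from \cite{GK,Syr}.

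Lemma~\ref{lem:network} below assembles known ideas. Moat growing and its degree count are from \cite{AKR,GW}, growing for longer than necessary is from \cite{GKPR}, and lifetimes determined by the distance within a pair are from \cite{KLS}. Enlarging an optimal forest at the expense of the widths of its trees is from \cite{GK}; see also \cite{Gross}. From \cite{FKLS} we take the ideas of charging an edge to two witnesses and of detouring through other pairs. The new step is Lemma~\ref{lem:line}, which replaces the comparison of executions by counting and parity on a line.

\section{Bayesian Games and Their Best Equilibria}

There are $n$ players, and all sets of types and actions are finite. The types $t_1,\dots,t_n$ are drawn \emph{independently} from commonly known distributions. A strategy $s_i$ maps each type $t_i$ to an action in a nonempty feasible set $\F_i(t_i)$. At an action profile $\avec$, player $i$ pays $c_i(\avec)\ge0$, and the social cost is $C(\avec)=\sum_i c_i(\avec)$. A profile $\svec$ is a \emph{Bayes-Nash equilibrium} (BNE) if every action $s_i(t_i)$ minimizes $\E_{\tvec_{-i}}[c_i(a_i,\svec_{-i}(\tvec_{-i}))]$ over $a_i\in\F_i(t_i)$.

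Write $K(\svec)=\E[C(\svec(\tvec))]$, and let $\opt(\tvec)$ be the least social cost of a profile feasible for $\tvec$. The \emph{Bayesian price of stability} and the \emph{information gap} are
\[
\BPoS=\min_{\svec\text{ BNE}}\frac{K(\svec)}{\E[\opt(\tvec)]},
\qquad
\IG=\min_{\svec}\frac{K(\svec)}{\E[\opt(\tvec)]}.
\]

\paragraph{The potential method.}
A \emph{potential} is a function $\Phi$ on action profiles whose change under any unilateral deviation equals the change in the deviator's cost. We include the proof of the following known fact.

\begin{theorem}[\cite{ADKTWR,Syr}]\label{thm:potential}
If a potential satisfies $\lambda C\le\Phi\le\mu C$ with $\lambda>0$, then $\BPoS\le\frac{\mu}{\lambda}\,\IG$.
\end{theorem}
\begin{proof}
Let $\svec^*$ minimize $\E[\Phi(\svec(\tvec))]$. A profitable deviation at a type of positive probability would lower this quantity. Types of probability zero can be assigned best responses without affecting anything else. So we may take $\svec^*$ to be a BNE. For every $\svec$ we have $\lambda K(\svec^*)\le\E[\Phi(\svec^*(\tvec))]\le\E[\Phi(\svec(\tvec))]\le\mu K(\svec)$.
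\qed\end{proof}

\section{Network Design Games with Private Types}

\begin{definition}[Bayesian network design game]
Actions are subsets of a finite set $E$ whose elements have costs $c_e\ge0$. If $n_e\ge1$ players choose $e$, each of them pays $c_e/n_e$ for it. Thus $C(\avec)=c(\bigcup_i a_i)$, where $c(F)=\sum_{e\in F}c_e$.
\end{definition}

Adding a user to $e$ raises $c_eH_{n_e}$ by exactly that user's payment for $e$. Hence Rosenthal's function $\Phi=\sum_e c_eH_{n_e}$ is a potential \cite{Ros}. It satisfies $C\le\Phi\le H_nC$, so
\begin{equation}\label{eq:pos}
\BPoS\le H_n\cdot\IG .
\end{equation}

\begin{example}[Undirected network design and multicast]
Here $E$ is the edge set of an undirected graph $G=(V,E)$, with shortest path distance $\dist$. A type is a pair of nodes in the same component, and its feasible actions are the paths between them. In the \emph{multicast} game, every pair consists of a private source and a common root.
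\end{example}

\begin{example}[$d$-Hypergraph cover]
Here $E$ is a set of nodes. A type is a hyperedge, that is, a set of $d$ nodes, and the player must choose one of them. The \emph{vertex cover} game is the case $d=2$.
\end{example}

\section{Bounding the Information Gap Directly}

\paragraph{Outline.}
We draw a sample of the type profile and use it to pay in advance for some elements, in full or in part. Each player then takes the action with the least unpaid cost. To a player, the sampled types of the others look exactly like their real types. It therefore suffices to bound what she would still owe if everyone else had been sampled correctly.

\paragraph{Prepayments.}
A \emph{prepayment} is a vector $p$ with $0\le p_e\le c_e$ for all $e\in E$. Put
\[
|p|=\sum_{e\in E}p_e,\qquad
\Aug_i(p,t_i)=\min_{a\in\F_i(t_i)}\ \sum_{e\in a}(c_e-p_e).
\]
If every player picks an action attaining this minimum, the social cost is at most $|p|+\sum_i\Aug_i(p,t_i)$. Averaging over any random $p$ that is independent of $\tvec$ gives
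\begin{equation}\label{eq:prepay}
\min_{\svec}K(\svec)\le\E\Big[|p|+\sum_i\Aug_i(p,t_i)\Big].
\end{equation}

\begin{lemma}\label{lem:sample}
Suppose that each type profile $\tvec$ is assigned a prepayment $p(\tvec)$ and numbers $\xi_1(\tvec),\dots,\xi_n(\tvec)$ such that $|p(\tvec)|+\sum_i\xi_i(\tvec)\le\gamma\,\opt(\tvec)$ and
\begin{equation}\label{eq:loo}
\Aug_i(p(\wvec),t_i)\le\xi_i(\tvec)\qquad\text{whenever }\wvec_{-i}=\tvec_{-i}.
\end{equation}
Then $\IG\le\gamma$.
\end{lemma}
\begin{proof}
Use $p(\wvec)$ in \eqref{eq:prepay}, where $\wvec$ is an independent copy of $\tvec$. By \eqref{eq:loo}, $\Aug_i(p(\wvec),t_i)\le\xi_i(t_i,\wvec_{-i})$. Both $\wvec$ and $(t_i,\wvec_{-i})$ have the distribution of $\tvec$.
\qed\end{proof}

\begin{example}[Multicast, $\gamma=3$]\label{ex:multicast}
Let $p(\tvec)$ pay in full for an optimal tree. Walk around this tree from the root, using each edge twice. List the root and then the $n$ sources in order of first visit. Let $\xi_i(\tvec)$ be the distance from source $i$ to the preceding entry, so that $\sum_i\xi_i(\tvec)\le2\,\opt(\tvec)$. That entry is the root or another player's source. If $\wvec_{-i}=\tvec_{-i}$, then $p(\wvec)$ pays for a path from it to the root, which gives \eqref{eq:loo}.
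\end{example}

\begin{example}[$d$-Hypergraph cover, $\gamma=d+1$]\label{ex:cover}
Start from $p=0$. For $i=1,\dots,n$, let $\xi_i(\tvec)=\min_{v\in t_i}(c_v-p_v)$ and add this amount to $p_v$ for every $v\in t_i$. The final vector is $p(\tvec)$, and $|p(\tvec)|=d\sum_i\xi_i(\tvec)$. Every step pays $\xi_i(\tvec)$ to some node of a fixed optimal cover, and no node is overpaid, so $\sum_i\xi_i(\tvec)\le\opt(\tvec)$. If $\wvec_{-i}=\tvec_{-i}$, the first $i-1$ steps are the same for $\wvec$ and $\tvec$. They leave a node of $t_i$ with unpaid cost $\xi_i(\tvec)$, and later steps can only reduce it. This gives \eqref{eq:loo}.
\end{example}

\paragraph{Undirected network design: the prepaid network.}
Each player has two \emph{terminals}, and their \emph{lifetime} is the distance between them. Terminals are treated as distinct even when they occupy the same node. For each profile $\wvec$, fix an optimal forest $F^*(\wvec)$. By its \emph{trees} we mean the components that contain terminals, possibly single nodes. Let $\delta(T)$ be the largest lifetime in a tree $T$, and let $W(\wvec)=\sum_T\delta(T)$. We write $x^+=\max(x,0)$.

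\begin{lemma}\label{lem:network}
For every profile $\wvec$ there are an edge set $F(\wvec)\supseteq F^*(\wvec)$ of cost at most $\opt(\wvec)+2W(\wvec)$ and pseudometrics $(\rho_\tau)_{\tau\ge0}$ on $V$, with $\rho_0\le\dist$, such that any terminals $u,v$ of $\wvec$ with lifetimes at least $\tau$ satisfy:
\begin{enumerate}
\item[(a)] $\rho_\tau(u,v)\le\big(\rho_\sigma(u,v)-2(\tau-\sigma)\big)^+$ for all $0\le\sigma\le\tau$;
\item[(b)] if $\rho_\tau(u,v)=0$, then $F(\wvec)$ connects $u$ and $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
We grow a forest $Y$ on $V$, starting from $F^*=F^*(\wvec)$, and call its components \emph{clusters}. At time $\tau$ a cluster is \emph{active} if it contains a terminal of lifetime greater than $\tau$. The residual cost of an edge is initially $0$ on $F^*$ and $c_e$ elsewhere. While an edge joins two clusters, its residual cost falls at a rate equal to the number of these two that are active. Edges of residual cost zero that join two clusters are added to $Y$ immediately, one at a time.

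Let $\rho_\tau$ be the shortest path distance under the residual costs at time $\tau$. It vanishes exactly within clusters. Let $F=F(\wvec)$ consist of $F^*$ and the $Y$-path between every two terminals that share a cluster at some time not exceeding either lifetime. Then (b) holds. For (a), suppose $\rho_\tau(u,v)>0$. Throughout $[\sigma,\tau)$ the terminals $u$ and $v$ lie in different active clusters, so every $u$--$v$ path loses residual cost at rate at least $2$.

To bound the cost, fix a time $\tau$ and contract the clusters. The edges of $F$ between clusters form a forest. Each lies on a path between two terminals that have yet to meet and will do so within their lifetimes, hence on a path between two active clusters. So no inactive cluster is a leaf. The non-isolated nodes of a forest have average degree at most $2$, so the total degree of the active clusters is at most twice their number. This total degree is the rate at which $F$ loses residual cost, and $F$ loses $c(F\setminus F^*)$ in all. Every active cluster contains a tree $T$ with $\delta(T)>\tau$. Therefore
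\[
c(F\setminus F^*)\le2\int_0^\infty\big|\{T:\delta(T)>\tau\}\big|\,d\tau=2W(\wvec).
\]
\qed\end{proof}

\paragraph{Undirected network design: the augmentations.}
Let $p(\wvec)$ pay in full for $F(\wvec)$. Then $\Aug_i(p(\wvec),t_i)$ is the distance between the two nodes of $t_i$ when the edges of $F(\wvec)$ are free.

\begin{lemma}\label{lem:line}
Let $T$ be a tree of $F^*(\tvec)$. The players whose terminals lie in $T$ can be assigned numbers $\xi_i=\xi_i(\tvec)$ that satisfy \eqref{eq:loo} and sum to at most $4c(T)-2\delta(T)$.
\end{lemma}
\begin{proof}
Number these players $1,\dots,k$ so that their lifetimes satisfy $\delta_1\le\dots\le\delta_k$, and put $\delta_0=0$. Walk through $T$ from one terminal of player $k$ to the other, using the edges between them once and all other edges twice. Arrange the $2k$ terminals on a line, with those of player $k$ at the two ends and the rest in order of first visit. Join consecutive terminals by a \emph{link} $e$, whose length $\ell_e$ is their distance in $G$. The total length is
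\[
L\le2c(T)-\delta(T).
\]
We will charge $L/2$ to one class of players and $3L/2$ to the others.

\smallskip\noindent\emph{Gaps.}
For $j=1,\dots,k$, the terminals of players $j,\dots,k$ cut the line into intervals, the \emph{gaps of round $j$}. As sets of links, any two gaps are nested or disjoint. Regard each link as a gap of round $0$ with $g_0(e)=\ell_e$. For a gap $J$ of round $j\ge1$, set
\[
g_j(J)=\Big(\sum_{J'\subseteq J}g_{j-1}(J')-2(\delta_j-\delta_{j-1})\Big)^+,
\]
where $J'$ ranges over gaps of round $j-1$. Call such a gap \emph{closed} if $g_j(J)=0$, and let $m_j$ be the number of gaps of round $j$ that are not closed. The sum of the $g$-values starts at $L$, stays nonnegative, and falls by at least $2(\delta_j-\delta_{j-1})m_j$ in round $j$. Hence
\begin{equation}\label{eq:open}
\sum_j(\delta_j-\delta_{j-1})\,m_j\le L/2 .
\end{equation}

Call a gap \emph{$i$-safe} if it is closed, belongs to a round at most $i$, and contains no terminal of player $i$, even as an end. We claim that
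\begin{equation}\label{eq:safe}
\text{if $\wvec_{-i}=\tvec_{-i}$, then $F(\wvec)$ connects the ends of every $i$-safe gap.}
\end{equation}
Indeed, let $J$ be any gap of round $j$, with ends $u,v$, that contains no terminal of $i$. Then $u,v$ are terminals of $\wvec$ with lifetimes at least $\delta_j$. Induction on $j$, using the triangle inequality for $\rho_{\delta_{j-1}}$ and then Lemma~\ref{lem:network}(a), gives $\rho_{\delta_j}(u,v)\le g_j(J)$. Now \eqref{eq:safe} follows from Lemma~\ref{lem:network}(b).

\smallskip\noindent\emph{Direct players.}
Let $\Gamma_i$ be the graph on the $2k$ terminals with an edge between the ends of each closed gap of round at most $i$, and an edge between the two terminals of each player $h<i$. Call player $i$ \emph{direct} if her terminals are not connected in $\Gamma_i$. For her we set $\xi_i=\delta_i$, which clearly satisfies \eqref{eq:loo}.

The closed gaps of round $j$ join the terminals of players $j,\dots,k$ into $m_j+1$ components. Add the pairs of the direct players $i\ge j$ as edges, in increasing order of $i$. Each one merges two components, because the edges already present belong to $\Gamma_i$. So there are at most $m_j$ such players, and by \eqref{eq:open},
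\[
\sum_{i\text{ direct}}\delta_i=\sum_j(\delta_j-\delta_{j-1})\,\big|\{i\ge j: i\text{ direct}\}\big|\le L/2 .
\]

\smallskip\noindent\emph{The other players.}
For each remaining player $i$, fix a path in $\Gamma_i$ between her terminals. Let $Q_i$ be the set of links that lie in an odd number of the gaps used by this path. We say that
\begin{itemize}
\item $i$ \emph{owns} a link $e$ if $i$ is the least index with $e\in Q_i$;
\item $i$ \emph{witnesses} $e$ if $e$ lies in a closed gap of round at most $i$, but in no $i$-safe gap.
\end{itemize}
A link has at most one owner. It has at most two witnesses: if $i$ witnesses $e$, then the earliest closed gap containing $e$ has round at most $i$ and contains a terminal of $i$, which must be one of its two ends. Put
\[
z_i(e)=\tfrac12\,\mathbf 1[i\text{ owns }e]+\tfrac12\,\mathbf 1[i\text{ witnesses }e],
\qquad
\xi_i=\sum_e z_i(e)\,\ell_e .
\]
These numbers sum to at most $3L/2$. The total over all players is thus at most $2L\le4c(T)-2\delta(T)$.

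\smallskip\noindent\emph{Parity.}
It remains to check \eqref{eq:loo} for a player $i$ who is not direct. Let $\wvec_{-i}=\tvec_{-i}$. Let $S\subseteq V$ be any set that separates the terminals of $i$ but separates no two nodes connected by $F(\wvec)$. We show that the links cut by $S$ have total $z_i$-weight at least $1$.

Let $M$ be the set of cut links that $i$ witnesses, and let $J$ be a closed gap of round at most $i$. The links of $J$ that $i$ does not witness form a disjoint union of $i$-safe gaps. This is clear if $J$ is $i$-safe. Otherwise $J$ contains a terminal of $i$, so it lies in no $i$-safe gap, and we take the maximal $i$-safe gaps inside $J$. By \eqref{eq:safe}, each $i$-safe gap has an even number of cut links. Hence $S$ separates the ends of $J$ exactly when $|J\cap M|$ is odd.

The set $S$ separates the terminals of no player $h<i$, since $F(\wvec)$ connects them. Adding parities along the path fixed for a non-direct player $h\le i$, we find that $S$ separates her terminals exactly when $|Q_h\cap M|$ is odd. So $|Q_i\cap M|$ is odd, while $|Q_h\cap M|$ is even for every non-direct $h<i$. Consequently either $|M|\ge2$, or $M$ is a single link and $i$ owns it. In both cases $\sum_{e\in M}z_i(e)\ge1$.

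Finally, let $f(v)$ be the distance from one terminal of $i$ to $v$ when $F(\wvec)$ is free. The argument above applies to $S_r=\{v:f(v)\le r\}$ whenever $0\le r<\Aug_i(p(\wvec),t_i)$. A link $e=uv$ is cut by $S_r$ for an interval of values $r$ of length $|f(u)-f(v)|\le\ell_e$. Integrating over $r$ gives $\Aug_i(p(\wvec),t_i)\le\sum_ez_i(e)\ell_e=\xi_i$.
\qed\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
For independent types, not necessarily identically distributed, the information gap is at most
(i)~$3$ in the multicast game,
(ii)~$5$ in the undirected network design game, and
(iii)~$d+1$ in the $d$-hypergraph cover game, hence $3$ in the vertex cover game.
The Bayesian price of stability is at most $3H_n$, $5H_n$ and $(d+1)H_n$ respectively, which is $O(\log n)$ for fixed $d$.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:sample} and then \eqref{eq:pos}. Examples~\ref{ex:multicast} and~\ref{ex:cover} give (i) and (iii). For (ii), use Lemma~\ref{lem:network} and sum Lemma~\ref{lem:line} over the trees of $F^*(\tvec)$:
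\[
|p(\tvec)|+\sum_i\xi_i(\tvec)\le\big(\opt(\tvec)+2W(\tvec)\big)+\big(4\,\opt(\tvec)-2W(\tvec)\big)=5\,\opt(\tvec).
\]
\qed\end{proof}

\paragraph{General strict cost sharing schemes.}
For completeness we also derive the two general bounds of \cite{Syr}, by essentially the original argument. Suppose that feasible actions depend only on the type, and say that a set of elements \emph{serves} a type if it contains a feasible action for it. For each set $U$ of types, let $\opt(U)$ be the least cost of serving $U$. Let $\Al(U)$ serve $U$ at cost at most $\alpha\,\opt(U)$, and let $\B(\Al(U),x)$ be a set whose addition to $\Al(U)$ serves the type $x$. Nonnegative shares $\chi(U,x)$ are \emph{$\beta$-strict} if, for all $U$ and $x$,
\[
\sum_{y\in U}\chi(U,y)\le\opt(U),\qquad c(\B(\Al(U),x))\le\beta\,\chi(U\cup\{x\},x).
\]
They are \emph{cross-monotone} if $\chi(U',x)\le\chi(U,x)$ whenever $x\in U\subseteq U'$.

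\begin{theorem}[\cite{Syr}]\label{thm:shares}
Suppose that such $\Al$, $\B$ and $\beta$-strict shares exist. If the types are i.i.d., or if they are independent and the shares are cross-monotone, then $\IG\le\alpha+\beta$.
\end{theorem}
\begin{proof}
Let $U(\tvec)$ be the set of types occurring in $\tvec$. Put $\xi_i(\tvec)=0$ if another player has type $t_i$, since any solution for the others then serves $i$. Otherwise put $\xi_i(\tvec)=\beta\chi(U(\tvec),t_i)$. Then $\sum_i\xi_i(\tvec)\le\beta\,\opt(\tvec)$.

For cross-monotone shares, let $p(\wvec)$ pay for $\Al(U(\wvec))$. If $\wvec_{-i}=\tvec_{-i}$, then $U(\wvec)\cup\{t_i\}\supseteq U(\tvec)$. So \eqref{eq:loo} holds and Lemma~\ref{lem:sample} applies.

For i.i.d.\ types, let $p$ pay for the output of $\Al$ on $n-1$ fresh samples. Together with $t_i$, these are distributed as $(\tvec_{-i},t_i)$. Hence $\E[\Aug_i(p,t_i)]\le\E[\xi_i(\tvec)]$ and $\E[|p|]\le\alpha\,\E[\opt(\tvec)]$, and \eqref{eq:prepay} applies.
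\qed\end{proof}

\begin{thebibliography}{99}

\bibitem{AKR}
A.~Agrawal, P.~Klein, and R.~Ravi.
When trees collide: An approximation algorithm for the generalized Steiner problem on networks.
\emph{SIAM J. Comput.}, 24(3):440--456, 1995.

\bibitem{AEFT}
N.~Alon, Y.~Emek, M.~Feldman, and M.~Tennenholtz.
Bayesian ignorance.
In \emph{PODC}, 2010.

\bibitem{ADKTWR}
E.~Anshelevich, A.~Dasgupta, J.~Kleinberg, \'E.~Tardos, T.~Wexler, and T.~Roughgarden.
The price of stability for network design with fair cost allocation.
In \emph{FOCS}, 2004.

\bibitem{BE}
R.~Bar-Yehuda and S.~Even.
A linear-time approximation algorithm for the weighted vertex cover problem.
\emph{J. Algorithms}, 2(2):198--203, 1981.

\bibitem{BKLP}
L.~Becchetti, J.~K\"onemann, S.~Leonardi, and M.~P\'al.
Sharing the cost more efficiently: Improved approximation for multicommodity rent-or-buy.
In \emph{SODA}, 2005.

\bibitem{FKLS}
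L.~Fleischer, J.~K\"onemann, S.~Leonardi, and G.~Sch\"afer.
Strict cost sharing schemes for Steiner forest.
\emph{SIAM J. Comput.}, 39(8):3616--3632, 2010. Preliminary version in \emph{STOC}, 2006.

\bibitem{GGLS}
N.~Garg, A.~Gupta, S.~Leonardi, and P.~Sankowski.
Stochastic analyses for online combinatorial optimization problems.
In \emph{SODA}, 2008.

\bibitem{GW}
M.~X. Goemans and D.~P. Williamson.
A general approximation technique for constrained forest problems.
\emph{SIAM J. Comput.}, 24(2):296--317, 1995.

\bibitem{Gross}
M.~Gro{\ss}, A.~Gupta, A.~Kumar, J.~Matuschke, D.~R. Schmidt, M.~Schmidt, and J.~Verschae.
A local-search algorithm for Steiner forest.
arXiv:1707.02753, 2017.

\bibitem{GK}
A.~Gupta and A.~Kumar.
Greedy algorithms for Steiner forest.
In \emph{STOC}, 2015. arXiv:1412.7693.

\bibitem{GKPR}
A.~Gupta, A.~Kumar, M.~P\'al, and T.~Roughgarden.
Approximation via cost sharing: Simpler and better approximation algorithms for network design.
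\emph{J. ACM}, 54(3), 2007.

\bibitem{GPRS}
A.~Gupta, M.~P\'al, R.~Ravi, and A.~Sinha.
Boosted sampling: Approximation algorithms for stochastic optimization.
In \emph{STOC}, pages 417--426, 2004.

\bibitem{KLS}
J.~K\"onemann, S.~Leonardi, and G.~Sch\"afer.
A group-strategyproof mechanism for Steiner forests.
In \emph{SODA}, 2005.

\bibitem{Ros}
R.~W. Rosenthal.
A class of games possessing pure-strategy Nash equilibria.
\emph{Int. J. Game Theory}, 2:65--67, 1973.

\bibitem{Syr}
V.~Syrgkanis.
Price of stability in games of incomplete information.
arXiv:1503.03739, 2015.

\end{thebibliography}

\end{document}
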